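\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\LARGE\bf Performance Limits of Guaranteed Cost Dynamic Coherent Control for Lossy Quantum Oscillators with Time-Varying Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the best worst-case cost that directly coupled linear coherent controllers can achieve for a class of uncertain quantum systems. The plant has pure loss and a phase-insensitive state weight, and a time-varying quadratic Hamiltonian perturbation acts on all of its variables. Suppose the closed loop has at most $N$ modes and total field coupling rate at most $\kappa$, and let $\rho\le1$ be the control weight. We prove that the cost exceeds its vacuum value by at least a constant multiple of $1/(N\kappa^2)+\rho^{1/4}/\kappa+\rho^{1/2}$. A controller whose frequencies form a Sidon set attains this order when all plant variables are actuated, $N$ exceeds a constant, and $\kappa$ stays above an explicit threshold. In the same range, the best excess cost that a quadratic Lyapunov function can certify has order $1/\kappa+\rho^{1/3}$, whatever the number of modes. A one-mode example shows that lossless dynamic controllers can outperform all static controllers by an unbounded factor.
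\end{abstract}

\section{Introduction}
Quantum optical devices have to operate in spite of errors in their Hamiltonians. Coherent control addresses this problem with a controller that is itself a quantum system. The controller may be connected to the plant through fields \cite{JNP}, \cite{ZP}, or directly through an interaction Hamiltonian \cite{ZJ}.

A small gain theory for Hamiltonian perturbations was developed in \cite{PUJ}, and \cite{XPD1} used it to design static guaranteed cost controllers. Xiang, Petersen and Dong \cite{XPD} then introduced directly coupled dynamic controllers for this problem; see also \cite{XPD2}. In their numerical example, a one-mode dynamic controller has a lower cost bound than a static one. These results are sufficient conditions. They leave open how much a dynamic controller can gain, how many modes it needs, and how much of the gain is visible to the matrix inequalities. Limits are known for nominal steady states under Hamiltonian control \cite{RG} and for squeezing in bosonic networks \cite{Massel}, but we know of no matching bounds for the robust cost.

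In this paper we answer these questions for plants with pure loss, an invertible uncertainty channel and a phase-insensitive weight $R$. The perturbation may vary in time, a case which the Lyapunov argument of \cite{XPD} also covers. Let $J^*$ be the optimal worst-case cost, and let $\lambda^*$ be the best bound certified by a quadratic Lyapunov function. With at most $N$ modes, total coupling rate at most $\kappa$ and control weight $\rho\le 1$, we prove
\begin{align}
J^*-\Tr R&\asymp \frac{1}{N\kappa^2}+\frac{\rho^{1/4}}{\kappa}+\rho^{1/2},\label{law1}\\
\lambda^*-\Tr R&\asymp \frac1\kappa+\rho^{1/3}.\label{law2}
\end{align}
The constants do not depend on $N$, $\kappa$ or $\rho$. The lower bounds hold for all time-invariant directly coupled linear controllers, including those with squeezing or amplification. The upper bounds require full actuation, $N$ above a constant, and $\kappa$ bounded away from an explicit threshold.

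Thus, at a fixed coupling rate, the optimal excess cost has order $\rho^{1/4}$. Reaching this order takes a number of modes of order $\rho^{-1/4}$, even for a one-mode plant. The certified excess cost stays bounded away from zero at that rate, so no improvement in solving the inequalities of \cite{XPD} can reveal this gain.

Several of our tools are classical. Sharing damping among modes by rotation is the idea of \cite{CDI}, \cite{DF}. We use the Sidon sets of Erd\H{o}s and Tur\'an \cite{ET}, and frequency plans of this kind were used by Babcock \cite{Babcock} against intermodulation. Lemma~\ref{allpass} is a finite-dimensional form of facts from Clark's theory of model spaces \cite{Clark}.

Sections~\ref{sys} and \ref{pert} describe the systems and the perturbations. Section~\ref{perf} defines the cost and proves the lower bounds. Section~\ref{dyn} constructs the matching controller. Section~\ref{ex} compares static and dynamic control of a cavity, and Section~\ref{concl} concludes.

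\section{System Description}\label{sys}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. We put $d\varpi=d\omega/(2\pi)$.

The closed loop variables are $x=(q_1,p_1,q_2,p_2,\dots)^T$, with
\[
[x,x^T]=2i\Theta,\quad \Theta=I\otimes\theta,\quad
\theta=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The annihilation operators are $a_j=(q_j+ip_j)/2$. Let $\iota=I\otimes(1,-i)^T/\sqrt2$. Then $a=\iota^\dag x/\sqrt2$, $\Theta\iota=-i\iota$, and $[\iota\ \ \bar\iota]$ is unitary. The sizes of $\Theta$ and $\iota$ are determined by context, and matrices acting on the first few modes are padded with zeros when necessary.

The first $n$ modes, with variables $x_P$ and $a_P$, form the plant. Its $(S,L,H)$ parameters are
\begin{equation}\label{plant}
S_P=I,\quad L_P=\Lambda_Pa_P,\quad H_P=\tfrac12x_P^TM_Px_P .
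\end{equation}
Here $\Lambda_P\ne0$, and $M_P$ is any real symmetric matrix. We put $\Gamma_P=\Lambda_P^\dag\Lambda_P$ and $\kappa_P=\Tr\Gamma_P$. The matrix $\Gamma_P$ may be singular, and the plant may be unstable.

A controller consists of the remaining modes, a coupling vector $L_K$ that is linear in their positions and momenta, and a Hamiltonian
\[
H_K=\tfrac12x^TKx
\]
with $K$ real and symmetric. It is \emph{static} if it has no modes and \emph{lossless} if $L_K=0$. Our $K$ is the matrix $\overline F^TK\overline F$ of \cite{XPD}. Hence our lower bounds hold for every actuation matrix $F$ of that paper, and our construction applies when $F$ is invertible.

Write the overall coupling vector as $L=\Lambda x$. We call $2\|\Lambda\|_2^2$ the \emph{total coupling rate}. For pure loss it is the sum of the decay rates, and for a lossless controller it equals $\kappa_P$. The fields are in the vacuum state, and the initial state has finite second moments. With $M=M_P+K$, define
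\begin{equation}\label{AB}
\begin{gathered}
A=2\Theta(M+\im\Lambda^\dag\Lambda),\\
B=2i\Theta\Lambda^T,\qquad D=\re BB^\dag .
\end{gathered}
\end{equation}
Then $A$ is the nominal drift matrix, and $B$ multiplies the creation processes in the quantum stochastic differential equation for $x$; see \cite{JNP}. Note that $|\Tr A|\le2\|\Lambda\|_2^2$.

\section{Perturbation of the Hamiltonian}\label{pert}
We consider perturbations
\begin{equation}\label{unc}
H_{un}=\tfrac12x_P^TE^T\Delta(t)Ex_P,\qquad \|\Delta(t)\|\le2/\gamma ,
\end{equation}
where $E$ is real and invertible, and $\Delta(\cdot)$ is a measurable, real symmetric matrix function. Such a $\Delta$ is called admissible. The perturbed drift is
\[
A_\Delta=A+2\Theta E^T\Delta E,
\]
with transition matrix $\Phi(t,s)$. A controller is \emph{robustly stabilizing} if, for each admissible $\Delta$, $\Phi(t,s)$ decays exponentially in $t-s$, uniformly in $s$.

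We use two standard facts. The matrix $P(t)=\re\langle xx^T\rangle$ satisfies
\begin{equation}\label{cov}
\dot P=A_\Delta P+PA_\Delta^T+D,\qquad P\pm i\Theta\ge0 .
\end{equation}
Also, if $z=ux$ for a complex row vector $u$, then
\begin{equation}\label{moment}
\langle z^*z\rangle(t)=\int_0^t|u\Phi(t,s)B|^2ds
\end{equation}
up to an initial state term, which decays exponentially for a robustly stabilizing controller.

\section{Performance Analysis}\label{perf}
Let $R>0$ be a plant weight that is phase-insensitive, meaning that $R\Theta=\Theta R$. Let $0<\rho\le1$. The worst-case value of the cost function of \cite{XPD} is
\[
J=\sup_\Delta\limsup_{T\to\infty}\frac1T\int_0^T\langle x^T(R+\rho K^2)x\rangle\,dt .
\]
Since
\begin{equation}\label{vac}
x_P^TRx_P=\Tr R+4a_P^\dag(\iota^\dag R\iota)a_P ,
\end{equation}
we have $J\ge\Tr R$, the value of the state cost in the vacuum. We write $R_{\min}$ for the least eigenvalue of the plant weight.

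A \emph{quadratic certificate} is a matrix $X>0$ such that
\begin{equation}\label{cert}
A_\Delta^TX+XA_\Delta+R+\rho K^2<0
\end{equation}
for all constant admissible $\Delta$. It implies robust stability and, by (\ref{cov}), the bound $J\le\lambda:=\Tr(XD)$. The matrix inequalities in \cite[Theorems 2 and 3]{XPD}, and the scaled small gain inequalities in \cite{XPD1}, give such certificates by completion of squares.

For $N\ge n$ and $\kappa\ge\kappa_P$, consider all robustly stabilizing controllers for which the closed loop has at most $N$ modes and total coupling rate at most $\kappa$. Let $J^*(N,\kappa,\rho)$ be the infimum of $J$ over this class. Let $\lambda^*(N,\kappa,\rho)$ be the infimum of $\lambda$ over this class and all certificates. An empty infimum is $+\infty$.

In this section $c$ and $C$ denote positive constants, which may change from line to line and depend only on $M_P,\Lambda_P,E,\gamma$ and $R$.

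\subsection{The Nominal Closed Loop}
Unitary changes of $a_P$ and $L_P$ preserve our assumptions. By the singular value decomposition, we may therefore assume in this section that $L_1=\sqrt{\kappa_0}\,a_1$ with $\kappa_0>0$, and that no other entry of $L$ involves the first mode. Write $a_1=rx$ and $f=2r^\dag$, so that $rf=1$.

Fix a controller in the above class. With $\Xi(\omega)=(i\omega I-A)^{-1}$, define
\begin{gather*}
\chi=r\Xi f,\qquad \psi=r\Xi\bar f,\qquad \mu=2\re\chi,\\
\alpha=r\Xi\bar B,\qquad \beta=r\Xi B .
\end{gather*}
Let $P$ and $n_0$ be the stationary values of $P(t)$ and $\langle a_1^*a_1\rangle$ for $\Delta=0$, and put
\[
U=\Tr(MPM)=\int\|M\Xi B\|_2^2\,d\varpi .
\]
The next three lemmas use robust stability only through the fact that $A$ is Hurwitz.

\begin{lemma}\label{spectral}
We have $\int|\beta|^2d\varpi=n_0$, $\int|\alpha|^2d\varpi=1+n_0$, and
\begin{equation}\label{ids}
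\mu=|\alpha|^2-|\beta|^2,\quad \kappa_0|\chi|^2\le|\alpha|^2,\quad \kappa_0|\psi|^2\le|\beta|^2 .
\end{equation}
If $n_0\le1$, then $\int_{-\Omega}^{\Omega}\mu\,d\varpi\ge\frac12$ for some $\Omega\le C\sqrt{1+U}$.
\end{lemma}

\emph{Proof:} The two integrals follow from (\ref{moment}), with $z=a_1$ and $z=a_1^*$, and Plancherel's theorem. From (\ref{AB}),
\[
\bar BB^T-BB^\dag=-2i(A\Theta+\Theta A^T).
\]
Multiply by $r\Xi$ on the left and by its adjoint on the right. Since $2i\Theta r^\dag=f$, this gives the identity in (\ref{ids}). The two inequalities hold because the first column of $\bar B$ is $-\sqrt{\kappa_0}f$.

Next, $rA=2r\Theta M-\kappa_0r/2$, so
\[
i\omega\alpha=r\bar B+\big(2r\Theta M\Xi\bar B-\kappa_0\alpha/2\big).
\]
Here $|r\bar B|^2=\kappa_0$, and the bracket has squared $L^2$ norm at most $C(1+U)$. Therefore
\[
\int_{|\omega|>\Omega}|\alpha|^2d\varpi\le\frac C\Omega+\frac{C(1+U)}{\Omega^2}.
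\]
The last claim follows from $\int\mu\,d\varpi=1$ and $\mu\le|\alpha|^2$.
\hfill$\Box$

Let $s_j$ be the eigenvalues of $A$, with multiplicity, and let $\sigma=-\Tr A\le\kappa$. The next lemma locates half of the mass of $\mu$ on a short set.

\begin{lemma}\label{allpass}
(i) For all row vectors $u$ and column vectors $v$, $|uv|^2\le2\sigma\int|u\Xi v|^2d\varpi$.

(ii) There is a union $\mathcal S$ of at most $2N$ disjoint intervals with $|\mathcal S|\le\pi\sigma$ and $\int_{\mathcal S}\mu\,d\varpi=\frac12$.

(iii) If $\Omega>0$ and exactly $k$ eigenvalues satisfy $|s_j|>\Omega/2$, then $\mathcal S\setminus[-\Omega,\Omega]$ consists of at most $2k+2+6\sigma/\Omega$ intervals.
\end{lemma}

\emph{Proof:} Let $\varphi(s)=\prod_j(s+\bar s_j)/(s-s_j)$, which has modulus one on the imaginary axis. Let $h$ be any strictly proper rational function with denominator $\det(sI-A)$, and put $h_1=\lim_{s\to\infty}sh(s)$. The poles of $h\varphi^l$ lie in the left half plane if $l\ge0$, and in the right half plane if $l<0$. Closing the contour on the other side gives
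\begin{equation}\label{pv}
\mathrm{p.v.}\!\int (h\varphi^l)(i\omega)\,d\varpi=
\begin{cases}h_1/2,&l\ge0,\\-h_1/2,&l<0.\end{cases}
\end{equation}
If $h_1$ is real, then $\re h$ is integrable, and $\int2(\re h)\varphi^l d\varpi$ equals $h_1$ for $l=0$ and vanishes for all other integers $l$. Hence $\varphi$ maps the signed measure $2\re h\,d\varpi$ to $h_1$ times the uniform probability measure on the unit circle.

For $h=1-\varphi$ we have $h_1=2\sigma$ and $2\re h=|1-\varphi|^2$. Thus $\int|1-\varphi|^2d\varpi=2\sigma$. For general $h$, (\ref{pv}) gives $h_1=\int h(1-\bar\varphi)\,d\varpi$, and (i) follows by Cauchy--Schwarz.

Let $\mathcal S=\{\omega:\re\varphi(i\omega)\le0\}$, the preimage of a half circle. Then $\int_{\mathcal S}\mu\,d\varpi=\frac12$ and $\int_{\mathcal S}|1-\varphi|^2d\varpi=\sigma$. Since $|1-\varphi|^2\ge2$ on $\mathcal S$, we get $|\mathcal S|\le\pi\sigma$.

Finally, $\varphi(\pm i\infty)=1$, and the argument of $\varphi(i\omega)$ is monotone with speed $\sum_j2|\re s_j|/|i\omega-s_j|^2$. Each term has integral $2\pi$, so $\mathcal S$ has as many components as $A$ has eigenvalues. The terms with $|s_j|\le\Omega/2$ contribute at most $16\sigma/\Omega$ in total on $|\omega|>\Omega$. All but at most two components of $\mathcal S\setminus[-\Omega,\Omega]$ carry a change of argument equal to $\pi$. This proves (iii).
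\hfill$\Box$

\begin{lemma}\label{poles}
$\sum_j|s_j|^2\le(2\sqrt U+\kappa)^2$.
\end{lemma}

\emph{Proof:} Put $Y=\im\Lambda^\dag\Lambda$. The sum of the moduli of the eigenvalues of a matrix is at most its trace norm \cite{Weyl}. Applied to $A^2$, this gives
\[
\sum_j|s_j|^2\le4\|M\Theta M\|_1+8\|M\Theta Y\|_1+4\|Y\|_2^2 .
\]
By (\ref{cov}), $\pm iM\Theta M\le MPM$, so $\|M\Theta M\|_1\le U$. Lemma~\ref{allpass}(i), applied to each entry, gives $\|MB\|_2^2\le2\kappa U$. Hence
\[
\|M\Theta Y\|_1\le\|M\Theta\Lambda^\dag\Lambda\|_1\le\tfrac12\|MB\|_2\|\Lambda\|_2\le\tfrac12\kappa\sqrt U .
\]
Also $\|Y\|_2\le\|\Lambda\|_2^2\le\kappa/2$. Adding the three bounds proves the lemma.
\hfill$\Box$

\subsection{Sinusoidal Perturbations}
We now show that a small robust cost prevents $\mu$ from concentrating. Put $\eta=4/(\gamma\|E^{-1}\|^2)$.

\begin{lemma}\label{tone}
Let $0<\varepsilon\le\frac18$. Suppose that the upper limit of the time average of $\langle a_1^*a_1\rangle$ is at most $\varepsilon$ for every admissible $\Delta$. Then there is a positive measure $m$ such that, for every bounded Borel set $\mathcal A$,
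\begin{align}
m(\mathcal A)&\ge\int_{\mathcal A}\mu\,d\varpi-\tfrac14,\label{m1}\\
m(\mathcal A)^3&\le C\varepsilon\,|\mathcal A|\diam\mathcal A.\label{m2}
\end{align}
\end{lemma}

\emph{Proof:} Let $\mathcal O=\{\omega:|\beta(\omega)|^2\le32\varepsilon/\kappa_0\}$ and
\[
m(\mathcal A)=\int_{\mathcal A\cap\mathcal O}\max(\mu,0)\,d\varpi .
\]
By (\ref{ids}), $|\alpha|^2\le2|\alpha|/\sqrt{\kappa_0}+|\beta|^2$, and therefore
\begin{equation}\label{ab}
|\alpha|^2\le4/\kappa_0+2|\beta|^2,\qquad \mu\le4/\kappa_0+|\beta|^2 .
\end{equation}
Since $n_0\le\varepsilon$, the complement of $\mathcal O$ has $\varpi$-measure at most $\kappa_0/32$. The integral of $\max(\mu,0)$ over this complement is thus at most $\frac18+\varepsilon$, which proves (\ref{m1}). From (\ref{ids}) and (\ref{ab}) we also have
\begin{equation}\label{good}
|\chi|\le C,\quad|\psi|^2\le C\varepsilon\qquad\text{on }\mathcal O .
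\end{equation}

For $\nu\ne0$, consider
\[
\Sigma(t)=\eta\,(e^{i\nu t}f\bar r+e^{-i\nu t}\bar fr).
\]
This is a real traceless $2\times2$ block of norm $\eta$ on the first mode. Hence $\Delta=\frac12E^{-T}\Theta^T\Sigma E^{-1}$ is admissible, and $A_\Delta=A+\Sigma$. Extend this periodic system to all real times and form the Fourier series
\[
e^{i\omega t}\int_{-\infty}^t\Phi(t,s)Be^{-i\omega s}ds=\sum_{l\in\mathbb Z}\xi_l(\omega)e^{il\nu t}.
\]
Put $u_l=r\xi_l$ and $v_l=\bar r\xi_l$. By (\ref{moment}), Plancherel's theorem in $\omega$ and Parseval's identity in $t$,
\begin{equation}\label{uv}
\sum_l\int|u_l|^2d\varpi\le\varepsilon,\quad\sum_l\int|v_l|^2d\varpi\le1+\varepsilon .
\end{equation}
The differential equation for $\Phi$ gives
\[
\xi_l=\Xi(l\nu-\omega)\big(\delta_{l0}B+\eta fv_{l-1}+\eta\bar fu_{l+1}\big).
\]
Since $\Xi(-\omega)=\overline{\Xi(\omega)}$, two of these equations read
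\begin{align*}
u_1&=\eta\chi(\nu-\omega)v_0+\eta\psi(\nu-\omega)u_2,\\
v_0&=\overline{\alpha(\omega)}+\eta\overline{\psi(\omega)}v_{-1}+\eta\overline{\chi(\omega)}u_1 .
\end{align*}
Substitute the second into the first. If both $\omega$ and $\nu-\omega$ lie in $\mathcal O$, then (\ref{good}) gives
\[
|\chi(\nu-\omega)|^2|\alpha(\omega)|^2\le C\big(|u_1|^2+|u_2|^2+\varepsilon|v_{-1}|^2\big).
\]
By (\ref{uv}), the integral of the left side over these $\omega$ is at most $C\varepsilon$. Integrate over $\nu$ in an interval of length $2\diam\mathcal A$ that contains $\mathcal A+\mathcal A$. We obtain
\[
\int_{\mathcal A\cap\mathcal O}|\chi|^2d\varpi\int_{\mathcal A\cap\mathcal O}|\alpha|^2d\varpi\le C\varepsilon\diam\mathcal A .
\]
The second factor is at least $m(\mathcal A)$. By Cauchy--Schwarz, $m(\mathcal A)^2$ is at most $|\mathcal A|$ times the first factor. This proves (\ref{m2}).
\hfill$\Box$

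\subsection{Lower Bounds}
\begin{theorem}\label{lower}
Consider the plant (\ref{plant}) with perturbations (\ref{unc}), where $E$ is invertible, and a phase-insensitive weight $R>0$. For all $N\ge n$, $\kappa\ge\kappa_P$ and $0<\rho\le1$,
\[
J^*(N,\kappa,\rho)\ge\Tr R+c\Big(\frac1{N\kappa^2}+\frac{\rho^{1/4}}\kappa+\rho^{1/2}\Big).
\]
\end{theorem}

\emph{Proof:} Take a controller in the class and $\varepsilon>0$ with $J\le\Tr R+4R_{\min}\varepsilon$. We bound $\varepsilon$ below by a multiple of each of the three terms. These terms are bounded, so we may assume $\varepsilon\le\frac18$. By (\ref{vac}), Lemma~\ref{tone} applies. The cost for $\Delta=0$ also gives
\begin{equation}\label{U}
\begin{split}
U&\le2\Tr(KPK)+2\Tr(M_PPM_P)\\
&\le C(1+\varepsilon/\rho).
\end{split}
\end{equation}

\emph{First term.} If $I_1,\dots,I_l$ are disjoint intervals in $\mathcal S$, then (\ref{m2}) and H\"older's inequality give
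\begin{equation}\label{holder}
\sum_jm(I_j)\le C\varepsilon^{1/3}\sum_j|I_j|^{2/3}\le C(\varepsilon l\kappa^2)^{1/3}.
\end{equation}
By Lemma~\ref{allpass}(ii) and (\ref{m1}), $m(\mathcal S)\ge\frac14$. Hence $\varepsilon\ge c/(N\kappa^2)$.

\emph{Third term.} Apply (\ref{m1}) and (\ref{m2}) to the interval $[-\Omega,\Omega]$ of Lemma~\ref{spectral}. This gives $\varepsilon(1+U)\ge c$. By (\ref{U}), $\varepsilon+\varepsilon^2/\rho\ge c$, and so
\begin{equation}\label{half}
\varepsilon\ge c\rho^{1/2}.
\end{equation}

\emph{Second term.} Put $y=1/(\varepsilon\kappa^2)$ and now take $\Omega=c_1y\kappa$. By (\ref{m2}),
\[
m(\mathcal S\cap[-\Omega,\Omega])^3\le C\varepsilon\kappa\Omega=Cc_1 .
\]
Choose the constant $c_1$ so that the right side is at most $8^{-3}$. Then $m(\mathcal S\setminus[-\Omega,\Omega])\ge\frac18$. By (\ref{holder}) and Lemma~\ref{allpass}(iii), the number $k$ of eigenvalues of modulus greater than $\Omega/2$ satisfies
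\[
2k+2+6/(c_1y)\ge cy .
\]
Lemma~\ref{poles} gives $k\Omega^2/4\le(2\sqrt U+\kappa)^2$. Hence there is a constant $y_0$ such that $y\ge y_0$ implies $k\ge cy$ and
\[
U\ge cy^3\kappa^2=c/(\varepsilon^3\kappa^4).
\]
By (\ref{U}) and (\ref{half}), $\rho U\le C\varepsilon$. Thus $\varepsilon^4\ge c\rho/\kappa^4$ when $y\ge y_0$. If $y<y_0$, then $\varepsilon\ge c/\kappa^2$, and the geometric mean of this bound and (\ref{half}) gives the same conclusion.
\hfill$\Box$

Quadratic certificates obey a stronger restriction.

\begin{theorem}\label{lowercert}
Under the assumptions of Theorem~\ref{lower},
\[
\lambda^*(N,\kappa,\rho)\ge\Tr R+c\,(1/\kappa+\rho^{1/3}).
\]
\end{theorem}

\emph{Proof:} Let $X$ be a certificate with $\lambda\le\Tr R+4R_{\min}\varepsilon$. Again we may assume $0<\varepsilon\le\frac18$.

Let $\Delta'$ be any real matrix with $\|\Delta'\|\le2/\gamma$. For each real vector $\xi$, a multiple of a reflection gives an admissible $\Delta$ with $\Delta E\xi=\Delta'E\xi$. Therefore (\ref{cert}) also holds for $\Delta'$, even if it is not symmetric.

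Let $\Pi$ be the projection onto the first mode, and put $h=\min(\kappa_0/2,2\eta)$. We can choose $\Delta'$ so that
\[
A':=A_{\Delta'}=A+h\Pi/2 .
\]
This Hurwitz matrix is the nominal drift of the same network with $\kappa_0$ replaced by $\kappa_0-h$. We mark the quantities of that network by primes, so $D'=D-h\Pi$. From (\ref{cert}),
\[
X\ge\int_0^\infty e^{A'^Tt}(R+\rho K^2)e^{A't}dt .
\]
Consequently
\begin{align*}
\lambda&=\Tr(XD')+h\Tr(X\Pi)\\
&\ge\Tr\big((R+\rho K^2)P'\big)+c\int|\chi'|^2d\varpi .
\end{align*}
Since $\Tr(RP')\ge\Tr R+4R_{\min}n_0'$, we get $n_0'\le\varepsilon$ and $\int|\chi'|^2d\varpi\le C\varepsilon$. As in (\ref{U}), we also get $U'\le C(1+\varepsilon/\rho)$.

Lemma~\ref{allpass}(i) now gives $\varepsilon\ge c/\kappa$. Lemma~\ref{spectral} and Cauchy--Schwarz give $\varepsilon\sqrt{1+U'}\ge c$. Hence $\varepsilon^2+\varepsilon^3/\rho\ge c$, and so $\varepsilon\ge c\rho^{1/3}$.
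\hfill$\Box$

\section{Dynamic Coherent Controller}\label{dyn}
In this section we construct controllers that match both lower bounds. The plant is spread over $N$ narrow resonances. A pump tone creates pairs of photons in two resonances whose frequencies add up to the pump frequency. We make all these sums distinct, so that each tone is resonant with only a fraction of order $1/N$ of the plant.

Fix a number $\kappa_*$ such that
\begin{equation}\label{kstar}
\kappa_*\ge\kappa_P,\qquad\delta:=1-\frac{4\|E\|_2^2}{\gamma\kappa_*}>0 .
\end{equation}
From now on, constants may also depend on $\kappa_*$.

\subsection{Controller Design}
Let $\kappa\ge\kappa_*$, $\tau=1/\kappa$, $d=n+1$ and $N\ge d$. Take
\[
L_K=\sqrt{\kappa-\kappa_P}\,a_d ,
\]
so that the total coupling rate is $\kappa$. Define the $d\times d$ matrices
\[
\Gamma=\diag(\tau\Gamma_P,\,1-\tau\kappa_P),\quad Q=\frac{8\tau}\gamma\,\iota^\dag E^TE\iota .
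\]
They satisfy $\Tr\Gamma=1$ and $\Tr Q\le1-\delta$.

Let $V=[v_1\ \cdots\ v_N]$ be the product of a unitary eigenvector matrix of $\Gamma-Q$ and the first $d$ rows of the unitary $N\times N$ Fourier matrix. Then
\begin{equation}\label{V}
VV^\dag=I,\quad|v_j|^2=\frac dN,\quad v_j^\dag(\Gamma-Q)v_j\ge\frac\delta N .
\end{equation}
In particular, $g_j:=v_j^\dag\Gamma v_j$ lies in $[\delta/N,d/N]$. Completing $V$ to a unitary matrix defines annihilation operators $b_1,\dots,b_N$ with $(a_1,\dots,a_d)^T=Vb$.

Choose a prime $\mathsf p$ with $N<\mathsf p\le2N$ and, following \cite{ET}, put
\[
\omega_j=2j+\frac{j^2\bmod\mathsf p}{\mathsf p},\qquad j=1,\dots,N .
\]
These numbers lie in $[2,2N+1]$ and are more than one apart. A sum $\omega_j+\omega_k$ lies in $\mathsf p^{-1}\mathbb Z$. It determines $j+k$ and $j^2+k^2\bmod\mathsf p$, and hence the unordered pair $\{j,k\}$. Choose $K$ so that, up to an additive constant,
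\begin{equation}\label{design}
H_P+H_K=-\kappa\sum_{j=1}^N\omega_jb_j^*b_j .
\end{equation}
Then $\|K\|\le CN\kappa$.

For the rest of this section, time is measured in units of $1/\kappa$. This divides $A_\Delta$ and $D$ by $\kappa$ and $B$ by $\sqrt\kappa$. The cost weight $R+\rho K^2$ and all time averages are unchanged. The nominal drift of $b$ is
\[
A_b=i\diag(\omega_j)-\tfrac12V^\dag\Gamma V .
\]
It is Hurwitz. Indeed, an eigenvector whose eigenvalue has nonnegative real part must lie in the kernel of $\Gamma V$. It is then a multiple of a coordinate vector, which contradicts $g_j>0$. Since $A+A^T+D=0$, the nominal stationary covariance is $I$. Define
\begin{gather*}
F(\omega)=(i\omega I-A_b)^{-1}V^\dag,\qquad G(\omega)=VF(\omega),\\
\mathbf G(\omega)=\iota G(\omega)\iota^\dag+\bar\iota\,\overline{G(-\omega)}\iota^T .
\end{gather*}
Thus $\mathbf G$ is the leading $2d\times2d$ block of $(i\omega I-A)^{-1}$, and it commutes with $\Theta$.

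\begin{lemma}\label{comb}
There is a constant $N_0\ge d$ such that, for $N\ge N_0$ and all real $\omega$ and $\nu$,
\begin{gather}
\|G(\omega)\|\le C,\qquad\|F(\omega)\|^2\le CN,\label{c1}\\
\int\|G(\omega)\|^2\|G(\nu-\omega)\|^2d\omega\le C/N,\label{c2}\\
(4\tau/\gamma)\|E\mathbf G(\omega)\Theta E^T\|\le1-\delta/(2d).\label{c3}
\end{gather}
This holds for every $\tau\in[0,1/\kappa_*]$ and every $V$ satisfying (\ref{V}).
\end{lemma}

\emph{Proof:} By continuity we may assume that $\omega$ differs from all $\omega_k$. Let $\omega_j$ be nearest to $\omega$, and put
\begin{gather*}
Z_k=\frac{v_kv_k^\dag}{i(\omega-\omega_k)},\qquad Z'=\sum_{k\ne j}Z_k,\\
G_j=\frac{v_jv_j^\dag}{i(\omega-\omega_j)+g_j/2}.
\end{gather*}
We compare these matrices with the functions
\begin{align*}
\ell_1(\omega)&=\sum_k\frac1{1+N^2(\omega-\omega_k)^2},\\
\ell_2(\omega)&=\frac1N\sum_k\frac1{1+(\omega-\omega_k)^2}.
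\end{align*}
Both functions have integral $\pi$, and $\ell_2\le C/N$. By (\ref{V}), $\|G_j\|\le C$ and $\|G_j\|^2\le C\ell_1$. Since $|\omega-\omega_k|\ge\frac12$ for $k\ne j$, Cauchy--Schwarz gives $\|Z'\|^2\le C\ell_2$.

The $k$th row of $F$ is
\begin{equation}\label{row}
F_k=\frac{v_k^\dag(I-\Gamma G/2)}{i(\omega-\omega_k)}.
\end{equation}
Hence $G=(Z_j+Z')(I-\Gamma G/2)$. Using $(I+Z_j\Gamma/2)^{-1}=I-G_j\Gamma/2$, we obtain
\[
G=G_j+(I-G_j\Gamma/2)Z'(I-\Gamma G/2).
\]
Thus $\|G\|\le C+CN^{-1/2}\|G\|$. For large $N$ this gives $\|G\|\le C$, and then
\begin{equation}\label{near}
\|G-G_j\|^2\le C\ell_2\le C/N .
\end{equation}
By (\ref{row}), $\sum_{k\ne j}|F_k|^2\le C$. Since $\|V\|=1$, the matrix $v_jF_j=G-\sum_{k\ne j}v_kF_k$ is bounded. Hence $|F_j|^2\le CN$, which proves (\ref{c1}).

Next, $\|G\|^2\le C(\ell_1+\ell_2)$. The convolutions $\ell_1*\ell_2$ and $\ell_2*\ell_2$ are at most $C/N$. The remaining one is
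\[
(\ell_1*\ell_1)(\nu)=\frac{2\pi}N\sum_{k,l}\frac1{4+N^2(\nu-\omega_k-\omega_l)^2}.
\]
Each value of $N(\omega_k+\omega_l)$ occurs at most twice, and distinct values are at least $\frac12$ apart. The double sum is therefore bounded, which proves (\ref{c2}).

By conjugation, it suffices to prove (\ref{c3}) for $\omega\ge0$. All $\omega_k$ are at least $2$, so (\ref{near}) gives $\|G(-\omega)\|\le CN^{-1/2}$. Since $\iota^\dag\Theta=-i\iota^\dag$, the left side of (\ref{c3}) is at most $CN^{-1/2}$ plus
\[
\frac{4\tau}\gamma\,\frac{|E\iota v_j|^2}{g_j/2}=\frac{v_j^\dag Qv_j}{g_j}\le1-\frac\delta{Ng_j}\le1-\frac\delta d .
\]
Increasing $N_0$ completes the proof.
\hfill$\Box$

\subsection{Guaranteed Cost}
\begin{lemma}\label{cost}
For $N\ge N_0$ and $\kappa\ge\kappa_*$, the controller (\ref{design}) is robustly stabilizing and
\[
J\le\Tr R+C\Big(\frac1{N\kappa^2}+\rho N^3\kappa^2\Big).
\]
\end{lemma}

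\emph{Proof:} The matrix $A$ is Hurwitz and (\ref{c3}) is a strict small gain condition. The strict bounded real lemma \cite{ZDG} therefore gives $X_1>0$ which, after scaling, satisfies
\begin{equation}\label{X1}
A_\Delta^TX_1+X_1A_\Delta<-I\quad\text{for all }\|\Delta\|\le2/\gamma .
\end{equation}
This proves robust stability.

Fix an admissible $\Delta$ and a horizon $T$. All operators below act on vector-valued $L^2[0,T]$. Let $\mathcal G$ be the causal convolution with transfer function $\mathbf G$. Let $\mathcal E$ be multiplication by $\Sigma(t)=2\tau\Theta E^T\Delta(t)E$. Let $\mathcal G_\Delta$ be the causal operator whose kernel is the leading $2d\times2d$ block of $\Phi(t,s)$. Variation of constants gives
\begin{equation}\label{res}
\mathcal G_\Delta=\mathcal G(I+\mathcal E\mathcal G_\Delta)=(I+\mathcal G_\Delta\mathcal E)\mathcal G .
\end{equation}
By (\ref{c1}) and (\ref{c3}),
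\[
\|E\mathcal G_\Delta\|\le C+\big(1-\delta/(2d)\big)\|E\mathcal G_\Delta\| .
\]
Hence $\|E\mathcal G_\Delta\|\le C$, and then $\|\mathcal G_\Delta\|\le C$ by (\ref{res}).

\emph{State cost.} We have $B=-\sqrt2\,\bar\iota\Lambda_d^T$ with $\Lambda_d^\dag\Lambda_d=\Gamma$. Also
\[
\iota^\dag[\Theta,\mathcal G_\Delta]\bar\iota=-2i\,\iota^\dag\mathcal G_\Delta\bar\iota .
\]
It follows from (\ref{moment}) that
\begin{equation}\label{photons}
\int_0^T\langle a_P^\dag a_P\rangle dt\le C\|[\Theta,\mathcal G_\Delta]\|_2^2+o(T).
\end{equation}
Since $\mathcal G$ commutes with $\Theta$, (\ref{res}) gives
\begin{equation}\label{comm}
[\Theta,\mathcal G_\Delta]=(I+\mathcal G_\Delta\mathcal E)\,\mathcal G[\Theta,\mathcal E]\mathcal G\,(I+\mathcal E\mathcal G_\Delta).
\end{equation}
The outer factors have norm at most $C$. For the middle factor, write
\[
[\Theta,\Sigma(t)]=\iota\Upsilon(t)\iota^T+\bar\iota\,\overline{\Upsilon(t)}\iota^\dag,\qquad\|\Upsilon(t)\|_2\le C\tau,
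\]
and extend $\Upsilon$ by zero outside $[0,T]$. Then $\mathcal G[\Theta,\mathcal E]\mathcal G$ has two mutually conjugate blocks. One is the compression to $[0,T]$ of the operator on $L^2(\mathbb R)$ with frequency domain kernel
\[
(2\pi)^{-1}G(\omega)\hat\Upsilon(\omega-\omega')\overline{G(-\omega')} .
\]
Integrate the squared norm of this kernel first along the lines $\omega-\omega'=\nu$. By (\ref{c2}) and Plancherel's theorem,
\[
\|\mathcal G[\Theta,\mathcal E]\mathcal G\|_2^2\le\frac CN\int\|\hat\Upsilon(\nu)\|_2^2\,d\nu\le\frac{C\tau^2T}N .
\]
By (\ref{vac}), (\ref{photons}) and (\ref{comm}), the state cost is at most $\Tr R+C/(N\kappa^2)$.

\emph{Control cost.} Let $\mathcal F$ be the nominal map from a force on the first $2d$ coordinates to the whole state. By (\ref{c1}), $\|\mathcal F\|^2\le CN$. Since the nominal stationary covariance is $I$, we have $\|\mathcal FB\|_2^2\le2NT$ and $\|\mathcal GB\|_2^2\le2dT$. By (\ref{res}), $\|\mathcal G_\Delta B\|_2^2\le CT$. Therefore
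\begin{align*}
\int_0^T\langle x^Tx\rangle dt&=\|\mathcal FB+\mathcal F\mathcal E\mathcal G_\Delta B\|_2^2+o(T)\\
&\le CNT+o(T).
\end{align*}
The control cost is thus at most $C\rho\|K\|^2N\le C\rho N^3\kappa^2$.
\hfill$\Box$

We can now complete the proofs of (\ref{law1}) and (\ref{law2}).

\begin{theorem}\label{main}
Suppose that the assumptions of Theorem~\ref{lower} hold and that $\kappa_*$ satisfies (\ref{kstar}). For all $N\ge N_0$, $\kappa\ge\kappa_*$ and $0<\rho\le1$, the ratios
\[
\frac{J^*(N,\kappa,\rho)-\Tr R}{N^{-1}\kappa^{-2}+\rho^{1/4}\kappa^{-1}+\rho^{1/2}},\quad
\frac{\lambda^*(N,\kappa,\rho)-\Tr R}{\kappa^{-1}+\rho^{1/3}}
\]
lie between two positive constants that depend only on $M_P,\Lambda_P,E,\gamma,R$ and $\kappa_*$.
\end{theorem}

\emph{Proof:} The lower bounds are Theorems~\ref{lower} and \ref{lowercert}.

For the upper bound on $J^*$, put $\Omega=N_0\kappa_*\rho^{-1/4}$. Apply Lemma~\ref{cost} with
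\[
\kappa'=\min(\kappa,\Omega/N_0),\quad N'=\min(N,\lfloor\Omega/\kappa'\rfloor).
\]
We have $\kappa'\ge\kappa_*$, $N'\ge N_0$ and $\rho(N'\kappa')^4\le C$. The excess cost is therefore at most $C/(N'\kappa'^2)$. If $\kappa'=\Omega/N_0$, this is at most $C\rho^{1/2}$. Otherwise it is at most $C/(N\kappa^2)+C/(\Omega\kappa)$, as required.

For $\lambda^*$, use the design with $N_0$ modes. The pairs $(\tau,V)$ allowed in Lemma~\ref{comb} form a compact set. Each has a solution of (\ref{X1}), which remains a solution for nearby pairs. We may therefore take $\|X_1\|\le C$.

Let $X_0$ solve $A^TX_0+X_0A+R=0$. Then $0\le X_0\le\|R\|X_1$, and $\Tr(X_0D)=\Tr R$ because $D=-A-A^T$. Since $\|A_\Delta-A\|\le C/\kappa$ and $\|K\|\le C\kappa$, the matrix
\[
X=X_0+C_1(1/\kappa+\rho\kappa^2)X_1
\]
satisfies (\ref{cert}) for a large enough constant $C_1$. In the original time unit the certificate is $X/\kappa$, and its value is at most $\Tr R+C(1/\kappa+\rho\kappa^2)$. It remains to use this design with the rate $\min(\kappa,\kappa_*\rho^{-1/3})$.
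\hfill$\Box$

\begin{remark}
If $\kappa_P>4\|E\|_2^2/\gamma$, we may take $\kappa=\kappa_*=\kappa_P$. The controller is then lossless, and the optimal excess cost has order $1/N+\rho^{1/4}$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{lower} uses only the zero perturbation and single tones of unknown frequency. We do not claim that bound for constant perturbations alone. Theorem~\ref{lowercert} and the upper bounds apply in that setting as well.
\end{remark}

\section{Illustrative Example}\label{ex}
Consider a cavity with $n=1$, $L_P=\sqrt\kappa\,a_1$, $E=R=I$ and any $M_P$. We allow only lossless controllers, so that dynamic controllers have no more damping than static ones. Assume that
\[
g:=8/(\gamma\kappa)<1 .
\]

\emph{Every static controller has $J\ge1/(1-g)$.} The matrix $2\theta M$ is traceless, so $\dot y=-(2\theta M)^Ty$ has a nonzero real solution that is bounded for $t\ge0$. Define an admissible perturbation by
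\[
2\theta\Delta(t)=\frac{g\kappa}2\Big(\frac{2yy^T}{|y|^2}-I\Big).
\]
By (\ref{cov}), $v=y^TPy>0$ satisfies
\[
\dot v=-\kappa(1-g)v+\kappa|y|^2 .
\]
Hence $v$ is bounded above. Dividing by $v$ and integrating shows that the time average of $|y|^2/v$ has upper limit at most $1-g$. Since $\Tr P\ge v/|y|^2$, Jensen's inequality gives the claim.

\emph{Every certificate, for a lossless controller of any order, has $\lambda\ge2/(1-g)$.} In the proof of Theorem~\ref{lowercert} we may take $h=2\eta=g\kappa$. Then $D=D'/(1-g)$, and so
\[
\lambda\ge\Tr(RP')/(1-g)\ge2/(1-g).
\]

In contrast, Theorem~\ref{main} gives lossless dynamic controllers with
\[
J\le2+C(1/N+\rho^{1/4}),
\]
where $C$ and $N_0$ depend on the plant, and in particular on $g$. For each $g<1$, this is below $3$ when $N$ is large and $\rho$ is small. Letting $g\to1$ shows that the ratio of the best static cost to the best dynamic cost is unbounded. The same is true of $\lambda^*/J^*$.

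The plant in the example of \cite{XPD} also has the form (\ref{plant}), with an invertible $E$ satisfying $\|E\|_2^2=5/2$. With $R=I$, Theorem~\ref{main} applies to it for every $\kappa_*\ge\kappa_P$ with $\kappa_*>10/\gamma$.

\section{Conclusions}\label{concl}
For plants with pure loss, an invertible uncertainty channel and a phase-insensitive weight, we have found how the optimal robust cost under time-varying perturbations depends on the number of modes, the coupling rate and the control weight. We have also found the corresponding law for quadratic certificates, whose order does not improve as modes are added. The bounds match up to constants for $N\ge N_0$ and $\kappa\ge\kappa_*$. The exact constants, the behaviour at smaller coupling rates, and plants with amplifying field couplings are not settled here.

\end{document}
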